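# A Short Proof of the Hardness of Metric Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric labeling problem, the vertices of a graph are mapped to a finite metric space of labels, so as to minimize the sum of the assignment costs and the weighted lengths of the edges. Chuzhoy and Naor proved that the problem has no constant factor approximation unless P = NP. They also proved that, for every constant $0<\delta<1/2$, it has no $O((\log N)^{1/2-\delta})$-approximation on instances of size $N$, unless NP has quasi-polynomial time algorithms.

We give a short proof of both statements from the PCP theorem. We keep their graph, but replace their labels and their shortest path metric by a Hamming space that does not depend on the input formula. The analysis then reduces to the observation that the entries of a column of a matrix lie in different rows.

**Key words.** metric labeling, Hamming metric, hardness of approximation

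**AMS subject classifications.** 68Q17, 68Q25, 68W25

## 1. Introduction.

Kleinberg and Tardos [9] introduced metric labeling as a model for classifying objects that are related in pairs. An instance consists of a graph $G=(V,E)$ with edge weights $w\ge 0$, a finite metric space $(L,d)$ of labels, and assignment costs $c:V\times L\to\mathbb{R}_{\ge0}$. One seeks a labeling $f:V\to L$ that minimizes

$$Q(f)=\sum_{v\in V}c(v,f(v))+\sum_{uv\in E}w(uv)\,d(f(u),f(v)).$$

In *restricted* metric labeling, every assignment cost is $0$ or $\infty$. We write $N$ for the size of an instance in which $c$ and $d$ are listed in full, so that $|V|,|L|\le N$.

The algorithm of [9], combined with the tree embeddings of [7], achieves ratio $O(\log|L|)$. The first superconstant lower bound is due to Chuzhoy and Naor [6], and it is the subject of this paper. Karloff et al. [8] built on their reduction to prove hardness for a special case, the 0-extension problem.

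A second approach goes through unique games. Karloff et al. [8] found an $\Omega(\log|L|)$ integrality gap for the earthmover relaxation of [4]. Manokaran et al. [10] converted such gaps into hardness results under the Unique Games Conjecture, of which a proof was announced in 2026 [11]. For a fixed number of labels, this route gives a stronger bound than ours, and Chen and Zhu [5] recently used it for 0-extension. It requires far more machinery, however, and a statement for fixed parameters does not by itself give a factor growing at a specified rate with $N$.

*Our Results.* We reprove the main theorem of [6] in full. Metric labeling has no polynomial time constant factor approximation unless P = NP. For every constant $0<\delta<1/2$, it has no polynomial time $O((\log N)^{1/2-\delta})$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$. As in [6], this holds with unit edge weights, and also for the restricted problem. The only result we use is the PCP theorem.

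Several ingredients come from [6]. The central one is to run an independent clause-variable test for each pair among $k$ provers. Up to renaming, our graph is theirs. The conditioning step in Lemma 4.2 and the choice of a polylogarithmic $k$ are also theirs.

The new part is the label space, which is where the work in [6] lies. There, labels record queries as well as answers, they come in two families, and distances are shortest paths in an auxiliary graph built from the formula. Bounding these distances from below takes two notions of consistency, and an argument that follows one coordinate along a path to show that the path visits a prescribed prover [6, Lemma 4.5]. Here a label is an arbitrary $k\times k$ matrix over $\{1,2,3\}$, and the distance between two labels is the number of rows in which they differ. The auxiliary graph, both consistency notions and the path argument all disappear. The three-sentence proof of Lemma 4.1 takes their place.

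Since our labels do not depend on the formula, the proof also gives something that the reduction of [6] does not. For every fixed large $k$, approximation within some factor $\Omega(k)=\Omega(\sqrt{\log|L|})$ is NP-hard on one fixed Hamming metric.

*Organization.* Section 2 recalls the PCP theorem and the clause-variable test. Section 3 illustrates the idea on a single test, and is not needed later. Section 4 contains the reduction and its analysis.

## 2. Preliminaries.

Let $\phi$ be a CNF formula with $m\ge2$ clauses, each on three distinct variables. Call $\phi$ a *Yes-instance* if it is satisfiable, and a *No-instance* if every assignment falsifies at least $\epsilon m$ clauses. The constant $\epsilon$ is supplied by the PCP theorem.

**Theorem 2.1** ([1, 2]). *For some constant $\epsilon>0$, every language in NP has a polynomial time reduction that maps its members to Yes-instances and its non-members to No-instances.*

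We use a standard two-prover test, with answers in $\Sigma=\{1,2,3\}$. A *test* is a pair $(C,x)$, where $C$ is a clause and $x$ is one of its variables, so there are $3m$ tests. An answer $a\in\Sigma$ to $C$ points to the $a$th literal of $C$. An answer $b\in\Sigma$ to $x$ sets $x$ to true if $b=1$, and to false otherwise. The pair $(a,b)$ *fails* the test if $a$ points to the literal on $x$, and $b$ makes this literal false. A *strategy* $\sigma$ gives an answer to each clause and each variable.

**Lemma 2.2.** *For a Yes-instance, some strategy fails no test. For a No-instance, every strategy fails at least an $\epsilon/3$ fraction of the tests.*

*Proof.* For a Yes-instance, answer the variables by a satisfying assignment, and point to a true literal in each clause. For a No-instance, the answers to the variables falsify at least $\epsilon m$ clauses. Each such clause points to a false literal, so one of its three tests fails. □

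## 3. A Simple Case: One Test.

Take the label set $\Sigma\times\Sigma$ with the Hamming metric. Create a vertex for every clause, every variable and every test, and join each test $(C,x)$ to $C$ and to $x$. A test vertex pays $1$ if its label fails the test. All other assignment costs are $0$.

If $\sigma$ fails no test, give $(C,x)$, $C$ and $x$ the labels $(\sigma(C),\sigma(x))$, $(\sigma(C),1)$ and $(1,\sigma(x))$. Each test vertex, together with its two edges, then pays at most $2$.

Conversely, any labeling defines a strategy: read the first coordinate at the clauses and the second at the variables. If this strategy fails a test, then the test vertex either has a failing label or disagrees with a neighbor. For a No-instance, the average payment is therefore at least $\epsilon/3$.

These bounds give no gap yet. However, the upper bound counts edges, while the lower bound counts tests. In the next section, each star has $k$ edges and carries $\binom k2$ tests.

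## 4. The Main Hardness Result.

Fix a formula $\phi$ and an integer $k\ge2$.

### 4.1. Tables of Tests.

A *table* is a $k\times k$ matrix $X$, with blanks $*$ on the diagonal, such that $(X_{ij},X_{ji})$ is a test for all $i<j$. Let $\mathcal T$ be the set of all tables. A uniformly random table consists of $\binom k2$ independent uniformly random tests.

Let $X^i$ be the matrix obtained from $X$ by replacing row $i$ with blanks. For example, when $k=3$,

$$X=\begin{pmatrix}*&C&C'\\ x&*&C''\\ x'&x''&*\end{pmatrix},\qquad X^2=\begin{pmatrix}*&C&C'\\ *&*&*\\ x'&x''&*\end{pmatrix}.$$

One may think of $X^i$ as the view of a player who has row $i$ on the forehead, as in the model of [3].

### 4.2. The Graph and the Label Set.

**Labels.** Let $L=\Sigma^{k\times k}$, and let $d(A,B)$ be the number of rows in which $A$ and $B$ differ. This is the Hamming metric on words of length $k$ whose letters are rows.

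**Graph.** The vertices are the matrices $X$ and $X^i$, for $X\in\mathcal T$ and $1\le i\le k$. Equal matrices are the same vertex. Each table $X$ is joined to $X^1,\dots,X^k$ by edges of weight $1$.

**Assignment costs.** For a table $X$, let $c(X,A)$ be the number of pairs $i<j$ for which $(A_{ij},A_{ji})$ fails the test $(X_{ij},X_{ji})$. The vertices $X^i$ have no assignment costs.

The cost of a labeling $f$ is thus $Q(f)=\sum_{X\in\mathcal T}Q_X(f)$, where

$$Q_X(f)=c(X,f(X))+\sum_{i=1}^k d\big(f(X),f(X^i)\big).$$

### 4.3. Hardness of Approximation Proof.

**4.3.1. Yes-Instances.** Let $\sigma$ be a strategy that fails no test, and put $\sigma(*)=1$. Label each vertex by applying $\sigma$ to its entries. No assignment cost is paid, and $f(X)$ agrees with $f(X^i)$ outside row $i$. Hence

$$Q(f)\le k\,|\mathcal T|.\tag{4.1}$$

**4.3.2. No-Instances.** Let $f$ be any labeling. For each table $X$, define $B(X)\in L$ by the rule

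$$\text{column } i \text{ of } B(X)\;=\;\text{column } i \text{ of } f(X^i).$$

**Lemma 4.1.** *For every table $X$, we have $Q_X(f)\ge c(X,B(X))$.*

*Proof.* Turn $f(X)$ into $B(X)$ by changing one entry at a time. Column $i$ needs at most $d(f(X),f(X^i))$ changes, because its entries lie in different rows. Each change affects at most one test, so it raises $c(X,\cdot)$ by at most $1$. □

**Lemma 4.2.** *For a uniformly random table $X$, the expectation of $c(X,B(X))$ is at least $\frac\epsilon3\binom k2$.*

*Proof.* Fix $i<j$, and condition on all the tests of $X$ except $(C,x)=(X_{ij},X_{ji})$, which remains uniform. Erasing row $j$ removes $x$, so $B(X)_{ij}=f(X^j)_{ij}$ is a function of $C$ alone. Erasing row $i$ removes $C$, so $B(X)_{ji}=f(X^i)_{ji}$ is a function of $x$ alone. These two functions form a strategy, and by Lemma 2.2 it fails $(C,x)$ with probability at least $\epsilon/3$. Average over the conditioning, and sum over the pairs $i<j$. □

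By the two lemmas, every labeling satisfies

$$Q(f)\ge\frac\epsilon3\binom k2|\mathcal T|=\frac{\epsilon(k-1)}6\cdot k\,|\mathcal T|.\tag{4.2}$$

**4.3.3. The Hardness Factor.** By (4.1) and (4.2), any approximation with ratio below $\epsilon(k-1)/6$ distinguishes Yes-instances from No-instances. We have $|V|\le(k+1)(3m)^{\binom k2}$ and $|L|=3^{k^2}$, so the size $N$ and the construction time are both $m^{O(k^2)}$. For constant $k$, the reduction is polynomial.

Given $0<\delta<1/2$, fix an integer $t\ge1/\delta$, and take $k=\lceil\log_2m\rceil^t$. The reduction now runs in quasi-polynomial time, and $\log N=O(k^2\log m)=O(k^{2+\delta})$. Since $(2+\delta)(\frac12-\delta)<1$, we get $(\log N)^{1/2-\delta}=o(k)$. A ratio of $O((\log N)^{1/2-\delta})$ is therefore below $\epsilon(k-1)/6$ for all large $m$. Formulas with bounded $m$ are decided by brute force.

Finally, we may replace every positive assignment cost by $\infty$. The labeling in (4.1) pays none of these costs, and raising costs preserves (4.2). The instance stays feasible, since each test can be passed by pointing to a literal on another variable.

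Together with Theorem 2.1, this proves the following.

**Theorem 4.3.** *The following hold for metric labeling and for restricted metric labeling, even with unit edge weights and a Hamming metric on the labels.*

1. *Unless P = NP, there is no polynomial time constant factor approximation. More precisely, for each fixed $k$, approximation within any factor $1\le\rho<\epsilon(k-1)/6$ is NP-hard on the fixed metric of Section 4.2, which has $3^{k^2}$ labels.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$, there is no polynomial time $O((\log N)^{1/2-\delta})$-approximation for any constant $0<\delta<1/2$. The same is therefore true with $|V|$ or $|L|$ in place of $N$.*
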